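\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[boxed]{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Coup}{\mathcal{M}(p,q)}
\newcommand{\Obj}{W_\eta(p,q)}
\newcommand{\Phat}{\hat P}
\newcommand{\Peta}{P^\eta}
\newcommand{\KL}[2]{\mathsf{KL}(#1\,\|\,#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{Tr}

\begin{document}

\title{Scalable Sinkhorn distances via greedy pivoting:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Altschuler, Bach, Rudi, and Niles-Weed showed that the Sinkhorn distance between two point clouds can be approximated by scaling a Nystr\"om approximation of the Gaussian kernel matrix, at a cost governed by the effective dimension of that matrix. We give a short, self-contained proof of their guarantees. A determinant comparison shows that greedily chosen columns achieve the required rank, so leverage-score sampling and matrix concentration are not needed. One relative-entropy inequality for the rounding step then gives both the accuracy and the number of Sinkhorn iterations, so no stability theory for Sinkhorn projections is needed either. The resulting guarantees are slightly stronger: the rank bound is deterministic, and the running time has no hidden logarithms.
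\end{abstract}

\section{Introduction}\label{sec:intro}

Entropic regularization is a standard way to make optimal transport computable \citep{Cut13}. For distributions $p$ and $q$ on points $x_1,\dots,x_n\in\R^d$ and a parameter $\eta>0$, it leads to the \emph{Sinkhorn distance}
\begin{equation}\label{eq:W}
\Obj:=\min_{P\in\Coup}\ \sum_{ij}P_{ij}\|x_i-x_j\|_2^2-\eta^{-1}H(P),
\end{equation}
where $\Coup$ is the set of couplings and $H$ is the Shannon entropy. The usual algorithm repeatedly rescales the rows and columns of the kernel matrix $K_{ij}=e^{-\eta\|x_i-x_j\|_2^2}$, at a cost of $n^2$ operations per step.

\citet{ABRN} proposed to rescale a Nystr\"om approximation of rank $r$ instead, which costs $O(nr)$ per step. Their main result, Theorem~1 of that paper, says that this produces an accurate value and an accurate coupling, with $r$ exceeding the effective dimension of $K$ by only a logarithmic factor.

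Their proof compares the computed coupling with two exact Sinkhorn projections, using stability estimates in the kernel and in the marginals and about a dozen auxiliary lemmas. It also imports four results: the analysis of recursive leverage-score sampling \citep{MM17}, the convergence rate of Sinkhorn scaling \citep{AWR17,DGK18}, the existence and characterization of Sinkhorn projections, and a continuity bound for entropy.

\subsection{Our contributions}

We prove the same guarantees without importing any of these results. The proof has two ingredients.

\textbf{(i)} \emph{Greedy columns suffice} (Section~\ref{sec:nystrom}). In Cholesky factorization with greedy pivoting, the $k$th pivot is at least $1/n$ times the $k$th eigenvalue, and the product of the pivots is at most the product of the leading eigenvalues. These two facts give the rank bound.

\textbf{(ii)} \emph{Rounding is cheap in relative entropy} (Section~\ref{sec:sink}). If $P$ is a Sinkhorn iterate and $\Phat$ is its rounding to a coupling, then $\KL{\Phat}{P}$ is at most linear in the marginal error of $P$. Applied along the iteration, this bounds the number of steps. Applied to the last iterate, it bounds the duality gap.

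The algorithm we analyze has the same three stages as the original and the same kernel tolerance. It chooses its columns greedily rather than at random, and it uses a plainer form of Sinkhorn scaling. Appendix~\ref{app:original} extends the argument to the original subroutines. There, and only there, we quote the guarantee for the random sampler.

\subsection{Prior work}

We know of no later paper that reproves the theorem of \citet{ABRN}, but our tools have clear precedents.

Greedy pivoted Cholesky is a classical form of the Nystr\"om method \citep{FS01}. Determinants have been used to analyze related selection rules by \citet{SGS12} and \citet{DPW13}. The closest result is that of \citet[Theorem~2.2]{Gil26}, who bounds the greedy residual by the geometric mean of the leading singular values; our inequality~\eqref{eq:det} is that argument. On its own it bounds the rank at tolerance $\tau$ by the effective dimension times $O(\log(n/\tau))$. This is too weak here, because $\log(1/\tau)$ grows linearly in $\eta$. We remove the dependence on $\tau$ by also bounding each pivot from below. A similar comparison of pivots with singular values appears in the analysis of rank-revealing QR by \citet{GE96}.

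The rounding procedure, and the use of Pinsker's inequality to measure progress, come from \citet{AWR17}. The idea of correcting a marginal by a Markov kernel and applying data processing is the ``shadow'' of \citet[Lemma~3.2]{EN22}; we use the fact that the rounding of a Sinkhorn iterate has this form. Our iteration count follows \citet{DGK18}, who combine Pinsker's inequality with a linear bound on the dual gap. They obtain that bound from an optimal scaling, whereas we get it from the rounding inequality. Measuring the scalings relative to the marginals \citep[see][]{LYW23} and reporting the dual value \citep[see][]{CRLVP20} are known devices. The last step of our error analysis is the Pythagorean inequality of \citet{Csi75}, whose standard proof we include.

\subsection{Outline of paper}

Section~\ref{sec:main} states the algorithm and the theorem. Sections~\ref{sec:nystrom} and~\ref{sec:sink} prove the two ingredients, and Section~\ref{sec:proof} combines them. The appendices are not needed for the proof. They treat the original subroutines and give short bounds on the effective dimension.

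\section{Main result}\label{sec:main}

\subsection{Preliminaries and notation}\label{sec:prelim}

\paragraph{Problem setup.}
Let $X=\{x_1,\dots,x_n\}\subset\R^d$ with $\|x_i\|_2\le R$, and let $p,q\in\R^n$ be probability vectors. We keep the standing assumptions of \citet{ABRN}: $n\ge2$, $\eta\in[1,n]$, $R\ge1$, and $\eps\in(0,1)$. Put $C_{ij}=\|x_i-x_j\|_2^2$ and $K_{ij}=e^{-\eta C_{ij}}$. The matrix $K$ is positive semidefinite (PSD), with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. The objective in~\eqref{eq:W} is
\[
V_C(P):=\ip{C}{P}-\eta^{-1}H(P),\qquad H(P):=-\textstyle\sum_{ij}P_{ij}\log P_{ij},
\]
and $\Peta$ is its minimizer over $\Coup=\{P\ge0: P\one=p,\ P^\top\one=q\}$.

The tolerances and the \emph{approximation rank} $r^*=r^*(X,\eta,\eps')$ are also those of \citet{ABRN}:
\begin{equation}\label{eq:params}
\eps':=\frac{\eta\eps}{50\,(4\eta R^2+\log\frac{n}{\eta\eps})},\qquad
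\tau:=\frac{\eps'}{2}e^{-4\eta R^2},\qquad
r^*:=\sum_{k=1}^n\frac{\lambda_k}{\lambda_k+\tau}.
\end{equation}
Thus $\eps'=\tilde\Omega(\eps R^{-2})$ and $\eps'\le\eps/200$. As in that paper, arithmetic is exact and evaluating one entry of $K$ counts as one operation. Charging $O(d)$ per entry would add $O(nrd)$ to the running time.

\paragraph{Notation.}
Logarithms, quotients, and minima of arrays are taken entrywise, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms. We write $\osc a$ for the largest entry of $a$ minus the smallest. For nonnegative arrays, normalized or not, $\KL{a}{b}:=\sum_i a_i\log(a_i/b_i)$, where terms with $a_i=0$ vanish. In this notation
\begin{equation}\label{eq:VKL}
\eta V_C(P)=\KL{P}{K}.
\end{equation}

\paragraph{Textbook facts.}
Besides the basic properties of Cholesky elimination, we use four inequalities.
\begin{itemize}
\item \emph{Weyl:} if $B$ is symmetric of rank at most $m$, then $\lambda_{m+j}$ is at most the $j$th largest eigenvalue of $K-B$.
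\item \emph{Interlacing:} the $k$th largest eigenvalue of a principal submatrix of $K$ is at most $\lambda_k$.
\item \emph{Pinsker:} $\KL{a}{b}\ge\frac12\|a-b\|_1^2$ for probability distributions $a$ and $b$.
\item \emph{Data processing:} $\KL{PM}{QM}\le\KL{P}{Q}$ if $M\ge0$ and $M\one=\one$.
\end{itemize}

\subsection{Main result and algorithm}

Algorithm~\ref{alg:main} has three stages, which are specified in Sections~\ref{sec:nystrom} and~\ref{sec:sink}. All $n\times n$ matrices are kept in factored form.

\begin{algorithm}[H]
\begin{algorithmic}[1]
\Require $X$, $p$, $q$, $\eps$, $\eta$
\Ensure $\Phat\in\Coup$, $\hat W\in\R$, $r\in\mathbb N$
\State $(A,r)\gets\textsc{GreedyNystr\"om}(X,\eta,\tau)$ \Comment{$A\approx K$ has rank $r$}
\State $(u,v)\gets\textsc{Sinkhorn}(A,p,q,\sigma)$, where $\sigma=\eps/(10R^2)$
\State $\Phat\gets\textsc{Round}(\diag(u)A\diag(v),p,q)$
\State $\hat W\gets\eta^{-1}\big(\ip{p}{\log u}+\ip{q}{\log v}\big)$
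\State \Return $\Phat$, $\hat W$, $r$
\end{algorithmic}
\caption{\textsc{Nys-Sink} with greedy pivoting}\label{alg:main}
\end{algorithm}

After line~1 we delete the rows with $p_i=0$ and the columns with $q_j=0$, and we restore them as zeros in $\Phat$. Every coupling vanishes on them, so this changes no objective value.

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} takes $O\big(nr\,(r+\eta R^4/\eps)\big)$ time and $O(n(r+d))$ space. Its outputs are a coupling $\Phat\in\Coup$ in factored form and numbers $\hat W$ and $r$ such that
\begin{subequations}
\begin{align}
|V_C(\Phat)-\Obj|&\le\eps,\label{eq:a}\\
\KL{\Phat}{\Peta}&\le\eta\eps,\label{eq:b}\\
|\hat W-\Obj|&\le\eps,\label{eq:c}\\
r&\le3\,r^*(X,\eta,\eps')\log_2(2n).\label{eq:d}
\end{align}
\end{subequations}
\end{theorem}

For every $\delta\in(0,1)$, inequality~\eqref{eq:d} implies $r\le9r^*\log(n/\delta)$. So the rank bound that \citet{ABRN} obtain with probability $1-\delta$ holds here with certainty.

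\section{Kernel approximation via greedy pivoting}\label{sec:nystrom}

The procedure \textsc{GreedyNystr\"om} starts from the residual $E_0=K$. At step $k$ it finds the largest diagonal entry $\pi_k$ of $E_{k-1}$, say in position $i_k$. If $\pi_k\le\tau$, it stops. Otherwise it sets
\[
z_k=\pi_k^{-1/2}\,(\text{column $i_k$ of }E_{k-1}),\qquad E_k=E_{k-1}-z_kz_k^\top.
\]
It returns the number $r$ of completed steps and $A=\sum_{k\le r}z_kz_k^\top$. Since $K_{ii}=1>\tau$, we have $r\ge1$.

This is Cholesky elimination. Each $E_k$ is a Schur complement of $K$ padded with zeros, and so is PSD. The principal submatrix $K_S$ on $S=\{i_1,\dots,i_r\}$ has determinant $\pi_1\cdots\pi_r$, and $A$ is the Nystr\"om approximation built on the columns in $S$.

\begin{lemma}\label{lem:nystrom}
The procedure takes $O(nr^2)$ time and $O(n(r+d))$ space. It achieves $\|K-A\|_\infty\le\tau$ with $r\le3r^*\log_2(2n)$.
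\end{lemma}

\begin{proof}
We store only $X$, the vectors $z_k$, and the diagonal of the residual. Step $k$ then needs one column of $K$ and $O(nk)$ further operations. The final residual $E_r=K-A$ is PSD with diagonal entries at most $\tau$, so all its entries have modulus at most $\tau$.

For the rank bound, note that $K-E_{k-1}$ has rank less than $k$. By Weyl's inequality and the greedy rule,
\begin{equation}\label{eq:pivot}
\lambda_k\le\tr E_{k-1}\le n\pi_k.
\end{equation}
By interlacing,
\begin{equation}\label{eq:det}
\pi_1\cdots\pi_r=\det K_S\le\lambda_1\cdots\lambda_r.
\end{equation}
Let $m$ be the number of $k\le r$ with $\lambda_k>\tau/2$. Each of these contributes at least $1/3$ to $r^*$, so $m\le3r^*$. For the other $k\le r$ we have $\lambda_k\le\tau/2<\pi_k/2$. Hence \eqref{eq:pivot} and~\eqref{eq:det} give
\[
1\le\prod_{k=1}^r\frac{\lambda_k}{\pi_k}\le n^m\,2^{-(r-m)},
\]
that is, $r\le m\log_2(2n)$.
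\end{proof}

\section{Sinkhorn scaling and rounding}\label{sec:sink}

In this section $p$ and $q$ are positive probability vectors, and $A$ is any matrix with positive entries, possibly rectangular. Fix $L>0$ with $\osc\log A\le L$. For positive vectors $u$ and $v$, write
\[
P=\diag(u)A\diag(v),\qquad \err(P)=\|P\one-p\|_1+\|P^\top\one-q\|_1.
\]
The procedure $\textsc{Sinkhorn}(A,p,q,\sigma)$ starts from $v=q$ and $u=p/(Aq)$. As long as $\err(P)>\sigma$, it alternates the updates $v\gets q/(A^\top u)$ and $u\gets p/(Av)$.

Every iterate has $P\one=p$ or $P^\top\one=q$, and so is a probability distribution. Moreover, any two entries of $Av$ are within a factor $e^L$ of each other, and the same holds for $A^\top u$. Thus every iterate satisfies
\begin{equation}\label{eq:osc}
\osc\log(u/p)\le L,\qquad\osc\log(v/q)\le L.
\end{equation}
The two results of this section use nothing else about the starting point.

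\begin{lemma}\label{lem:round}
For every iterate $P$, the matrix $\Phat=\textsc{Round}(P,p,q)$ belongs to $\Coup$, and $\KL{\Phat}{P}\le L\err(P)$.
\end{lemma}

\begin{lemma}\label{lem:count}
\textsc{Sinkhorn} stops after at most $8L/\sigma$ updates.
\end{lemma}

Rows and columns play symmetric roles. In the definition of \textsc{Round} and in both proofs we therefore assume $P\one=p$, and we write $c=P^\top\one$.

\subsection{Rounding an iterate}

The procedure \textsc{Round} moves the excess mass of the overfull columns to the underfull ones, keeping it in the same row. Let
\[
y=\min(\one,q/c),\qquad b=q-\min(c,q),\qquad t=\tfrac12\err(P)=\ip{b}{\one}=\ip{c}{\one-y}.
\]
If $t=0$, it returns $P$. Otherwise it returns
\[
\Phat=PM,\qquad\text{where}\quad M=\diag(y)+(\one-y)\,b^\top/t.
\]

\begin{proof}[Proof of Lemma~\ref{lem:round}]
We may assume $t>0$. Then $M\ge0$, $M\one=\one$, and $c^\top M=q^\top$, so $\Phat\in\Coup$. By data processing,
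\[
\KL{\Phat}{pq^\top}=\KL{PM}{pc^\top M}\le\KL{P}{pc^\top}=\KL{P}{pq^\top}-\KL{c}{q}.
\]
Put $h_{ij}=\log\frac{P_{ij}}{p_iq_j}$. The right side is at most $\KL{P}{pq^\top}=\ip{P}{h}$, and therefore
\[
\KL{\Phat}{P}=\KL{\Phat}{pq^\top}-\ip{\Phat}{h}\le\ip{P-PM}{h}=\sum_{i,j,k}P_{ij}M_{jk}\,(h_{ij}-h_{ik}).
\]
The terms with $j=k$ vanish, and the others have total weight at most $\ip{c}{\one-y}=t$. Since $h_{ij}=\log(u_i/p_i)+\log A_{ij}+\log(v_j/q_j)$, the bound~\eqref{eq:osc} gives $h_{ij}-h_{ik}\le2L$. So the sum is at most $2Lt=L\err(P)$.
\end{proof}

\subsection{Counting the iterations}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
For an iterate $P$, let
\[
\gamma(P)=L\sigma+\min_{Q\in\Coup}\KL{Q}{P}\ \ge\ L\sigma.
\]
Suppose $\err(P)>\sigma$. Then $\gamma(P)\le2L\err(P)$ by Lemma~\ref{lem:round}. The next iterate is $P'_{ij}=P_{ij}q_j/c_j$, so $\KL{Q}{P'}=\KL{Q}{P}-\KL{q}{c}$ for every $Q\in\Coup$. By Pinsker's inequality, $\gamma(P)-\gamma(P')\ge\frac12\err(P)^2$. Hence
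\[
\frac1{\gamma(P')}-\frac1{\gamma(P)}\ge\frac{\gamma(P)-\gamma(P')}{\gamma(P)^2}\ge\frac1{8L^2}.
\]
Since $0<1/\gamma\le1/(L\sigma)$ throughout, this can happen at most $8L/\sigma$ times.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Lemma~\ref{lem:nystrom} gives~\eqref{eq:d}. Since $e^{-4\eta R^2}\le K_{ij}\le1$, it also gives $|A_{ij}/K_{ij}-1|\le\eps'/2$. So $A$ has positive entries, and
\begin{equation}\label{eq:log}
\|\log A-\log K\|_\infty\le\eps',\qquad\osc\log A\le4\eta R^2+2\eps'\le L:=5\eta R^2.
\end{equation}

\paragraph{Error analysis.}
Let $P=\diag(u)A\diag(v)$ be the last iterate, and let $D=\ip{p}{\log u}+\ip{q}{\log v}$. Every $Q\in\Coup$ satisfies $\KL{Q}{A}=D+\KL{Q}{P}$. By \eqref{eq:VKL} and~\eqref{eq:log}, it follows that
\[
|\eta V_C(Q)-D-\KL{Q}{P}|\le\eps'.
\]
Apply this to $Q=\Peta$, using $\KL{\Peta}{P}\ge0$, and then to $Q=\Phat$:
\begin{equation}\label{eq:sandwich}
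D-\eps'\ \le\ \eta\Obj\ \le\ \eta V_C(\Phat)\ \le\ D+\KL{\Phat}{P}+\eps'.
\end{equation}
By Lemma~\ref{lem:round}, $\KL{\Phat}{P}\le L\sigma=\eta\eps/2$. Thus $\eta\Obj$, $\eta V_C(\Phat)$, and $\eta\hat W=D$ all lie in an interval of length $\eta\eps/2+2\eps'\le\eta\eps$. This proves \eqref{eq:a} and~\eqref{eq:c}.

For~\eqref{eq:b}, let $Q_s=s\Phat+(1-s)\Peta$ with $0<s<1$. Expanding the logarithms in~\eqref{eq:VKL} shows that
\[
\eta\big[sV_C(\Phat)+(1-s)V_C(\Peta)-V_C(Q_s)\big]=s\,\KL{\Phat}{Q_s}+(1-s)\,\KL{\Peta}{Q_s}.
\]
The last term is nonnegative, and $V_C(Q_s)\ge V_C(\Peta)$. Hence $\KL{\Phat}{Q_s}\le\eta\,(V_C(\Phat)-V_C(\Peta))\le\eta\eps$. Letting $s\to0$ gives~\eqref{eq:b}.

\paragraph{Runtime analysis.}
Line~1 takes $O(nr^2)$ time and $O(n(r+d))$ space by Lemma~\ref{lem:nystrom}. By Lemma~\ref{lem:count}, line~2 makes at most $8L/\sigma=400\,\eta R^4/\eps$ updates. The initialization, each update with its stopping test, and the rounding each need $O(1)$ matrix-vector products with $A$ or $A^\top$, and so take $O(nr)$ time and $O(n)$ extra space. Computing $\hat W$ takes $O(n)$ time. The coupling $\Phat$ is represented by $z_1,\dots,z_r$ and $u,v,y,b$. \qed

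\appendix

\section{The original subroutines}\label{app:original}

The scaling routine of \citet{ABRN} uses the smoothed marginals $p'=(1-\frac{\eps'}8)p+\frac{\eps'}{8n}\one$ and $q'=(1-\frac{\eps'}8)q+\frac{\eps'}{8n}\one$. It starts from $u=v=\one$, stops when the marginal error relative to $(p',q')$ is at most $\eps'/2$, and reports%
\footnote{The printed pseudocode reverses the loop condition and omits the factor $\eta^{-1}$ in $\hat W$. We use the intended versions.}
\[
\hat W=\eta^{-1}\big(\ip{P\one}{\log u}+\ip{P^\top\one}{\log v}\big)=\eta^{-1}\KL{P}{A}.
\]
The rounding is two-sided. It scales down the rows of $P$ whose sums exceed $p$, and then the columns whose sums exceed $q$. This leaves a matrix $G\le P$ of mass $1-t$. The output is the coupling $\Phat=G+(p-G\one)(q-G^\top\one)^\top/t$, or $G$ itself if $t=0$.

\begin{prop}\label{prop:original}
Let $A$ be any matrix with $\|K-A\|_\infty\le\tau$. These routines make at most $2+80\eta R^2/\eps'=\tilde O(\eta R^4/\eps)$ updates, and their outputs satisfy \eqref{eq:a}--\eqref{eq:c}.
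\end{prop}

\begin{proof}
The bounds~\eqref{eq:log} hold as before. After two updates, \eqref{eq:osc} holds for $(p',q')$, so Lemma~\ref{lem:count} with $\sigma=\eps'/2$ gives the count. At least one update is made, because $A$ has mass at least $2(1-\tau)>1+\eps'/2$. So $P$ is a probability distribution and~\eqref{eq:sandwich} holds. Relative to $(p,q)$ we have $\err(P)\le\eps'$, and thus $t\le\eps'/2$.

Let $B=L+\log(8n/\eps')$. Both $\log u$ and $\log v$ have oscillation at most $B$, so $|\eta\hat W-D|\le\eps'B/2$. The function $-x\log x$ is subadditive and has slope at least $-1$ on $[0,1]$. Therefore
\[
H(P)\le H(G)+H(P-G)\le H(\Phat)+t+t\log(n^2/t).
\]
Also $\ip{P-\Phat}{\log A}\le tL$. Together these give
\[
\KL{\Phat}{A}-\eta\hat W\le t\,\big(L+1+\log(n^2/t)\big)\le\eps'B,
\]
and so $\KL{\Phat}{P}=\KL{\Phat}{A}-D\le\frac32\eps'B$. By~\eqref{eq:sandwich} and $B\ge2$, the numbers $\eta\Obj$, $\eta V_C(\Phat)$, and $\eta\hat W$ all lie in $[D-\eps'B/2,\,D+2\eps'B]$.

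Finally, let $\Lambda=4\eta R^2+\log\frac n{\eta\eps}\ge4$. Then $\eps'=\eta\eps/(50\Lambda)$ and $B\le\frac54\Lambda+\log(400\Lambda)\le4\Lambda$, so the interval has length at most $\eta\eps/5$. This proves \eqref{eq:a} and~\eqref{eq:c}, and \eqref{eq:b} follows from~\eqref{eq:a} as in Section~\ref{sec:proof}.
\end{proof}

The original Nystr\"om routine doubles the budget $s$ of a random sampler until the diagonal of the PSD residual $K-A$ is at most $\tau$. Proposition~\ref{prop:original} therefore always applies to its output. Its cost and rank follow from the guarantee that \citet{ABRN} import from \citet{MM17}: a call takes $O(ns^2)$ time and $O(n(s+d))$ space, and if $s\ge c\,r^*\log(n/\delta)$ for a universal constant $c$, then $\|K-A\|_{\mathrm{op}}\le\tau$ with probability at least $1-\delta$. With that probability the doubling stops no later than the first such $s$. This recovers their theorem for the randomized algorithm. We do not reprove the sampler's guarantee; in Theorem~\ref{thm:main} its place is taken by Lemma~\ref{lem:nystrom}.

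\section{Bounds on the approximation rank}\label{app:rank}

\citet[Theorem~2]{ABRN} complement their main theorem with bounds on $r^*$ for data in a ball and on a manifold. Both follow from Taylor expansion. For the ball this is the expansion of \citet{CKS11}, which they also use. For manifolds satisfying their smoothness assumption, it gives the exponent $k$ in place of $5k/2$. Splitting a kernel into a low-rank part and a small part is a standard way to bound effective dimension \citep[see, e.g.,][]{JAT26}.

\begin{prop}
\begin{enumerate}
\item We always have $r^*\le1+\binom{d+T}{d}$, where $T=\lfloor8\eta R^2+\log(2n/\eps')\rfloor$.
\item Let $\Omega\subset\R^d$ be covered by the images of $J$ smooth maps $\psi$, each defined on a ball centered at the origin of $\R^k$. Suppose that, for some $\Gamma$, each map satisfies $\|\partial^\alpha\psi\|_2\le\Gamma^{|\alpha|}$ on its ball for all multi-indices $\alpha\ne0$. If $X\subset\Omega$, then $r^*\le c_{\Omega,\eta,R}\,(\log(n/\eps'))^k$.
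\end{enumerate}
\end{prop}

\begin{proof}
We have $K_{ij}=\ip{\phi(x_i)}{\phi(x_j)}$, where
\[
\phi(x)=e^{-\eta\,x^\top x}\Big((2\eta)^{|\alpha|/2}x^\alpha/\sqrt{\alpha!}\Big)_{\alpha\in\mathbb Z_{\ge0}^d}\in\ell^2.
\]
Suppose every $\phi(x_i)$ is within squared distance $\tau/n$ of a subspace of dimension $m$. Orthogonal projection splits $K$ into a matrix of rank at most $m$ and a PSD matrix of trace at most $\tau$. By Weyl's inequality $\sum_{j>m}\lambda_j\le\tau$, and so $r^*\le m+1$.

For the first claim, keep the coordinates with $|\alpha|\le T$. With $\mu=2\eta\|x_i\|_2^2$, the squared distance is
\[
e^{-\mu}\sum_{s>T}\frac{\mu^s}{s!}\le e^{(e-1)\mu-T-1}\le e^{4\eta R^2-T-1}\le\tau/n.
\]

For the second claim, the derivative bounds imply that each $\psi$ extends to an entire map on $\mathbb C^k$. The formula for $\phi$ defines an entire $\ell^2$-valued map on $\mathbb C^d$. For $w$ in the ball, apply Cauchy's estimate to $\zeta\mapsto\phi(\psi(\zeta w))$ on the circle $|\zeta|=e$. It shows that the Taylor polynomial of $\phi\circ\psi$ of any degree $T$ has error at most $c_0e^{-T}$ on the ball, where $c_0\ge1$ depends only on $\eta$ and the $J$ maps. The coefficients of these $J$ polynomials span a subspace of dimension at most $J\binom{k+T}{k}$. Take $T=\lceil\log(c_0n/\tau)\rceil$.
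\end{proof}

\end{document}
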